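# THE CONVERSE PROBLEM FOR MINI-BATCH RISK FORMS: REPRESENTATION FOR THREE OBSERVATIONS, UNDECIDABILITY FOR FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mini-batch risk form is the expected value of a coherent, law invariant risk form at the empirical measure of a sample of fixed size. Such forms have unbiased estimators and unbiased stochastic subgradients. We ask whether they are the only coherent, law invariant forms with this property. We prove that they are when the estimator uses at most three observations. For any fixed number of observations, this remains true up to an arbitrarily small admixture of another mini-batch form. With four observations the exact statement fails, and no effective criterion can replace it. For a rational piecewise linear function of four observations, it is undecidable whether its expected value is coherent. When coherence is guaranteed, it is still undecidable whether this expected value is a mini-batch form for some batch size. It is also undecidable whether one polyhedral mini-batch form with batch size three dominates another. The numbers four and three are the smallest possible. The proofs rest on the undecidability of linear inequalities between the probabilities $\mathbb P\{|X-Y|\le r\}$ for independent, identically distributed $X$ and $Y$.

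**Key words.** risk measures, mini-batch risk forms, unbiased estimation, U-statistics, copositivity, undecidability

**MSC codes.** 90C15, 91G70, 03D35, 60E15

## 1. Introduction.

Coherent measures of risk [4] usually depend on the distribution in a nonlinear way. Their sample estimates are then biased, which is an obstacle to stochastic approximation. Working with the risk forms of [9], Dentcheva and Ruszczyński [10] proposed to evaluate a coherent, law invariant form on a small sample and to take the expected value. The resulting *mini-batch risk form* is again coherent, and it has unbiased stochastic subgradients. Objectives of this type also serve as surrogates in large-scale learning [15, 16], and they have recently been used in risk-averse reinforcement learning [19, 21]. Coherent functions of a sample are studied in [2].

Every mini-batch form can be written as

$$\varrho[Z,P]=\mathbb E\,\Psi(Z_1,\dots,Z_N),\tag{1.1}$$

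where $Z_1,\dots,Z_N$ are independent copies of $Z$ and the kernel $\Psi$ itself satisfies the axioms of coherence. Stochastic optimization needs less. It is enough that the expected value (1.1) be coherent, whether or not the kernel is. This raises the converse of the question treated in [10]. Is every coherent form (1.1) a mini-batch form, possibly with a larger batch? If not, can the larger class be described? One would also like to know when one mini-batch form is more risk averse than another.

We answer these questions. In section 2 we show that the coherent forms (1.1) are exactly the coherent, law invariant forms with unbiased stochastic subgradients based on $N$ observations. In section 3 we prove that all of them are mini-batch forms if $N\le3$. For every $N$, they become mini-batch forms after an arbitrarily small admixture of another mini-batch form. We also settle the spectral case, which gives a counterexample to the exact statement for $N=4$.

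Our main results, in sections 5 and 6, concern piecewise linear kernels with rational coefficients. No algorithm decides any of the following questions:

1. Given two such mini-batch forms with $N=3$, is the first at least as large as the second for all distributions?
2. Given such a kernel with $N=4$, is (1.1) coherent?
3. Given such a kernel with $N=4$ for which (1.1) is coherent, is (1.1) a mini-batch form for some batch size?

Each question is decidable with one observation fewer. It follows that no effective list of constructions generates exactly the piecewise linear kernels of four observations whose expected values are coherent.

The closest earlier results are the undecidability of inequalities between graph homomorphism densities, due to Hatami and Norine [13], and of nonnegativity of symmetric functions in all dimensions, due to Debus and Schabert [8]. Both start from Hilbert's tenth problem and use polynomials of high degree. To reach the exact thresholds we need an undecidable inequality that is only *quadratic* in a distribution on the line. It is obtained in section 4, and it has the form of the "123 theorem" of Alon and Yuster [3]. To our knowledge, its undecidability is new as well. Approximate optimization over i.i.d. distributions is studied in [5]. Deciding convexity of a polynomial in finitely many variables also becomes hard at degree four, but that problem is NP-hard and decidable [1].

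We use three known ideas: polarization of unbiased estimators [12], simulation of machines by piecewise linear maps (see, e.g., [6]), and the mass transfer argument of Motzkin and Straus [18].

## 2. Kernels and elementary properties.

Let $\mathfrak D$ be an uncountable Polish space, so that every bounded random vector can be realized on it. A risk form assigns a number $\varrho[Z,P]$ to a bounded measurable function $Z$ and a probability measure $P$ on $\mathfrak D$. It is *coherent* if, for each $P$, it is convex, monotonic, positively homogeneous, and translation equivariant in $Z$. It is *law invariant* if it depends only on the distribution of $Z$ under $P$. In that case, $\varrho\langle z\rangle$ denotes its value at the empirical distribution of the coordinates of a vector $z$. We write $Z_j=Z(D^j)$, where $D^1,D^2,\dots$ are independent with distribution $P$.

**Definition 2.1.**

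(i) *A form $\varrho$ is a* mini-batch form of order $n$ *if $\varrho[Z,P]=\mathbb E\,\sigma\langle Z_1,\dots,Z_n\rangle$ for some coherent, law invariant form $\sigma$.*

(ii) *A* kernel *is a Borel function $\Psi:\mathbb R^N\to\mathbb R$ that is bounded on bounded sets. The form* (1.1) *is denoted by $\varrho_\Psi$ and is said to have* degree at most $N$.

(iii) *A kernel is* coherent *if it is convex, nondecreasing, and positively homogeneous, and $\Psi(z_1+a,\dots,z_N+a)=\Psi(z)+a$ for all $a\in\mathbb R$.*

For $n\ge N$, let $U_n\Psi(z_1,\dots,z_n)$ be the average of $\Psi(z_{i_1},\dots,z_{i_N})$ over all $N$-tuples of distinct indices. It is a symmetric kernel that generates the same form as $\Psi$. The operator $U_n$ preserves each of the four properties in (iii).

**Lemma 2.2.** *Let $\varrho=\varrho_\Psi$, where $\Psi$ has $N$ arguments, and let $n\ge N$. Then*

$$U_n\Psi(z)=\frac1{n!}\sum_{\emptyset\ne S\subset\{1,\dots,n\}}(-1)^{n-|S|}\,|S|^n\,\varrho\big\langle (z_j)_{j\in S}\big\rangle.\tag{2.1}$$

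*Moreover, $\varrho$ is a mini-batch form of order $n$ if and only if $U_n\Psi$ is coherent.*

*Proof.* Put $\Phi=U_n\Psi$. The number $|S|^n\varrho\langle(z_j)_{j\in S}\rangle$ is the sum of $\Phi(z_{f(1)},\dots,z_{f(n)})$ over all maps $f:\{1,\dots,n\}\to S$. By inclusion and exclusion, only the permutations survive in the alternating sum. This proves (2.1), and shows that a form has at most one symmetric kernel with $n$ arguments.

If $\varrho$ is a mini-batch form of order $n$, then $z\mapsto\sigma\langle z\rangle$ is a symmetric coherent kernel of $\varrho$. It therefore equals $\Phi$.

Conversely, a symmetric coherent $\Phi$ is the support function of a permutation invariant, closed convex subset $\mathscr A$ of the probability simplex. With $F_Z^{-1}$ denoting the quantile function, define

$$\sigma[Z,P]=\max_{\xi\in\mathscr A,\ \xi_1\le\dots\le\xi_n}\ \sum_{j=1}^n n\xi_j\int_{(j-1)/n}^{j/n}F_Z^{-1}(t)\,\mathrm dt .$$

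This is a maximum of spectral forms, and hence it is coherent and law invariant [14]. The rearrangement inequality gives $\sigma\langle z\rangle=\Phi(z)$ for $z\in\mathbb R^n$. □

In particular, a mini-batch form of order $n$ is also one of every larger order.

The coefficients in (2.1) add up to one, as the case $\Psi\equiv1$ shows. If $\varrho_\Psi$ is coherent and $\Psi$ is symmetric, we take $n=N$ and group the terms by sign to obtain

$$\Psi=(1+b)\Psi_+-b\,\Psi_-,\qquad 1\le 1+b\le 2^NN^N/N!\le(2e)^N,\tag{2.2}$$

with coherent kernels $\Psi_\pm$. Thus $\Psi$ is Lipschitz continuous, directionally differentiable, positively homogeneous, and translation equivariant.

**Proposition 2.3.** *A coherent, law invariant form $\varrho$ has degree at most $N$ if and only if there is a bounded Borel map $\xi:\mathbb R^N\to\mathbb R^N$ such that, for all $Z$, $W$, and $P$,*

$$\varrho[W,P]\ge\varrho[Z,P]+\mathbb E\sum_{j=1}^N\xi_j(Z_1,\dots,Z_N)(W_j-Z_j).\tag{2.3}$$

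*Proof.* Taking $W=0$ and $W=2Z$ in (2.3), we see that $\sum_j\xi_j(z)z_j$ is a kernel of $\varrho$.

Conversely, let $\varrho=\varrho_\Psi$ with $\Psi$ symmetric. Let $V$ have a smooth density with compact support, let $\phi$ be the joint density of $N$ independent copies of $V$, and put $\Psi_\varepsilon(z)=\int\Psi(z+\varepsilon v)\phi(v)\,\mathrm dv$. Then $\varrho_{\Psi_\varepsilon}[Z,P]$ is the risk of $Z+\varepsilon V$ with independent noise $V$, and so it is convex in $Z$. Hence (2.3) holds for $\varrho_{\Psi_\varepsilon}$ with

$$\xi(z)=\nabla\Psi_\varepsilon(z)=-\int\frac{\Psi(z+\varepsilon v)-\Psi(z)}{\varepsilon}\,\nabla\phi(v)\,\mathrm dv .$$

By (2.2), these gradients converge boundedly as $\varepsilon\downarrow0$, and we can pass to the limit. □

If $\Psi$ is nondecreasing, the weights $\xi(z)$ just constructed form a probability vector, as in [10, section 4].

A *polyhedral kernel* is a function given by a finite expression built from rational linear forms by sums, rational multiples, maxima, and minima. It need not be convex. It is linear on each cell of a finite arrangement of rational hyperplanes through the origin. Near a point that lies on exactly one hyperplane $\{\ell=0\}$, it equals a linear function plus $c|\ell|$. We call $c$ the *kink* at that point.

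A polyhedral kernel is convex if and only if all its kinks are nonnegative, because a generic segment meets the hyperplanes one at a time. The kinks take finitely many values, which can be computed. Adding $C|\ell|$ raises the kinks on $\{\ell=0\}$ by $C$ and leaves the other kinks unchanged.

## 3. Representation by mini-batch forms.

We start with the cases in which the converse holds.

**Theorem 3.1.** *Every coherent form of degree at most three is a mini-batch form of order three.*

*Proof.* Let $\Psi$ be its symmetric kernel on $\mathbb R^3$. For $p,\eta\in[0,1]$, the risk of the distribution $\eta\delta_x+(1-\eta)(p\delta_0+(1-p)\delta_1)$ is convex and nondecreasing in $x$. It equals $(1-\eta)^3c+3\eta\,\varphi_p(x)+O(\eta^2)$, where $c$ does not depend on $x$ and

$$\varphi_p(x)=p^2\Psi(x,0,0)+2p(1-p)\Psi(x,0,1)+(1-p)^2\Psi(x,1,1).$$

Letting $\eta\downarrow0$, we see that $\varphi_p$ is convex and nondecreasing.

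Put $f(x)=\Psi(x,0,1)$. By homogeneity and translation equivariance, $\Psi(x,1,1)$ is affine on $(-\infty,1)$. We subtract the last term of $\varphi_p$, divide by $2p$, and let $p\downarrow0$. This shows that $f$ is convex on $(-\infty,1)$. Letting $p\uparrow1$ shows in the same way that $f$ is convex on $(0,\infty)$. Hence $f$ is convex on $\mathbb R$.

On the half-space $\{z_3>z_2\}$ we have

$$\Psi(z)=z_2+(z_3-z_2)\,f\Big(\frac{z_1-z_2}{z_3-z_2}\Big),$$

which is a convex function. By symmetry, $\Psi$ is convex on every half-space $\{z_i>z_j\}$. It is therefore convex on every segment that avoids the line $\{z_1=z_2=z_3\}$, and on all segments by continuity.

Finally, the monotonicity of $\varphi_1$ gives $\Psi(-1,0,0)\le0$. Together with symmetry and sublinearity, this implies that $\Psi$ is nondecreasing. Lemma 2.2 completes the proof. □

For higher degrees, the converse holds up to a small correction. The argument compares sampling with and without replacement, as in [11].

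**Theorem 3.2.** *Let $\varrho$ be a coherent form of degree at most $N$, where $N\ge2$, and let $n\ge N^2$. Then there are mini-batch forms $\tau_1,\tau_2$ of order $n$ and a number $0\le\lambda\le N^2(2e)^N/n$ such that $\varrho+\lambda\tau_1=(1+\lambda)\tau_2$.*

*Proof.* Let $\Psi$ be the symmetric kernel of $\varrho$ on $\mathbb R^N$. The function $V(z)=\varrho\langle z\rangle$, $z\in\mathbb R^n$, is a coherent kernel. It is the average of $\Psi(z_{i_1},\dots,z_{i_N})$ over all $N$-tuples of indices. The proportion $\alpha$ of tuples with a repeated index is at most $N^2/(2n)\le1/2$.

Let $R_\pm$ be the averages over these tuples of the kernels $\Psi_\pm$ from (2.2). They are symmetric and coherent, and

$$(1-\alpha)\,U_n\Psi+\alpha(1+b)R_+=V+\alpha bR_- .$$

We divide by $1-\alpha$, take expected values, and put $\lambda=\alpha(1+b)/(1-\alpha)$. □

For spectral forms we can say exactly when no correction is needed. The formula for the spectrum used below also appears in [15, 16].

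**Proposition 3.3.** *Let $\varrho[Z,P]=\int_0^1\varphi(t)F_Z^{-1}(t)\,\mathrm dt$, where $\varphi$ is a nondecreasing probability density. Then $\varrho$ is a mini-batch form if and only if $\varphi$ is almost everywhere equal to $1$ or to a polynomial whose derivative is positive on $(0,1)$.*

*Proof.* Let $z_{(1)}\le\dots\le z_{(n)}$ be the ordered coordinates of $z$, and let $B_{j,n}(t)=\binom njt^j(1-t)^{n-j}$. The kernel $\sum_j\xi_jz_{(j)}$ is coherent if and only if $\xi$ is a nondecreasing probability vector. The formula for the densities of uniform order statistics shows that it generates the form with spectrum

$$\varphi_\xi=n\sum_{j=1}^n\xi_jB_{j-1,n-1},\qquad \varphi_\xi'=n(n-1)\sum_{j=1}^{n-1}(\xi_{j+1}-\xi_j)B_{j-1,n-2}.$$

If $\varrho$ is a mini-batch form of order $n$, then by (2.1) its symmetric kernel is linear on $\{z_1\le\dots\le z_n\}$. Hence $\varphi=\varphi_\xi$ with nondecreasing $\xi$, and $\varphi_\xi'$ is either identically zero or positive on $(0,1)$.

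Conversely, let $\varphi'(t)=t^i(1-t)^j\psi(t)$ with a polynomial $\psi>0$ on $[0,1]$. By Pólya's theorem [20], the Bernstein coefficients of $\psi$, and hence those of $\varphi'$, are nonnegative in all sufficiently high degrees. Thus $\varphi=\varphi_\xi$ with nondecreasing $\xi$, where $n\xi_1=\varphi(0)\ge0$ and $\sum_j\xi_j=1$. The case $\varphi=1$ is the expected value. □

*Example* 3.4. The kernel $\frac12(z_{(2)}+z_{(4)})$ on $\mathbb R^4$ has the spectrum $1+(2t-1)^3$. This function is nondecreasing, and its derivative vanishes at $t=1/2$. The form is therefore coherent and has degree at most four, but it is not a mini-batch form of any order.

In the remaining sections we show that no effective criterion of this kind exists beyond the spectral case.

## 4. Undecidable inequalities for two observations.

We encode a computation first in a quadratic form of a sequence of nonnegative vectors, and then in a quadratic form of a single measure on the line.

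### 4.1. Counter machines and chain forms.

A *two-counter machine* has states $1,\dots,r$ and two counters holding nonnegative integers. It starts in state $1$ with both counters equal to zero, and it halts in state $r$. Every state $j<r$ refers to one of the counters and is of one of two types:

- An *increment* state adds one to the counter and moves to a state $j^+$.
- A *test* state subtracts one and moves to $j^+$ if the counter is positive. Otherwise it moves to a state $j^0$.

No algorithm decides whether a given machine halts [17].

**Definition 4.1.** *A* chain form *is a function $q(u)=\sum_{t\in\mathbb Z}Q(u_t,u_{t+1})$ of finitely supported sequences $u=(u_t)$ in $\mathbb R^k_+$. Here $Q$ is a quadratic form with integer coefficients, and all squares $u_{t,i}^2$ are required to have the same coefficient $\Delta>0$ in $q$.*

**Lemma 4.2.** *From a two-counter machine one can compute chain forms $q^-$, $q^+$ and a positive integer $K$ with the following properties.*

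(i) *The form $q^-$ is nonnegative if and only if the machine does not halt.*

(ii) *There is $\beta\ge1$ such that $q^+(u)\ge\beta u_{0,1}^2$ for all $u$. If the machine halts, one can take $\beta>1$.*

(iii) *If the machine does not halt, there are sequences $u^l$, $l=1,2,\dots$, with $u^l_{0,1}=1$ and with the sum of all entries at most $K$, such that $q^+(u^l)\to1$.*

*Proof.* We represent the state $j$ with counters $c_1,c_2$ by the vector $e_j+c_1e_{r+1}+c_2e_{r+2}\in\mathbb R^{r+2}$. Let $i(j)\in\{r+1,r+2\}$ be the coordinate of the counter used in state $j$. One step of the machine is performed by the positively homogeneous map

$$\begin{aligned}T_0(x)=x&+\sum_{j\text{ increment}}x_j\,(e_{j^+}-e_j+e_{i(j)})\\&+\sum_{j\text{ test}}\Big[x_j(e_{j^0}-e_j)+\min(x_j,x_{i(j)})\,(e_{j^+}-e_{j^0}-e_{i(j)})\Big],\end{aligned}$$

which leaves halting configurations fixed. Choose a rational $\theta>0$ such that $T=\theta T_0$ has Lipschitz constant at most $1/2$ in the Euclidean norm. We can write $T(x)=Ax+Bv(x)$ with rational matrices $A,B$, where $v_j(x)=\min(x_j,x_{i(j)})$ for the test states $j$.

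The orbit $\bar x_t=T^t(e_1)$, $t\ge0$, is nonnegative and satisfies $\|\bar x_t\|\le2^{-t}$. The machine halts if and only if $\bar x_{t,r}>0$ for some $t$.

Consider nonnegative blocks $u_t=(s_t,x_t,v_t,a_t,b_t)$. Here $s_t$ is a scalar that starts a computation, $x_t\in\mathbb R^{r+2}_+$, and $v_t,a_t,b_t$ are indexed by the test states. Define

$$\begin{aligned}\pi_t={}&\|x_{t+1}-Ax_t-Bv_t-s_{t+1}e_1\|^2+s_{t+1}\sum_ix_{t,i}\\&+\sum_{j\text{ test}}\Big[(x_{t,j}-v_{t,j}-a_{t,j})^2+(x_{t,i(j)}-v_{t,j}-b_{t,j})^2+a_{t,j}b_{t,j}\Big].\end{aligned}$$

All terms are nonnegative. Since $\min(a,b)\le\sqrt{ab}$, we have $|v_{t,j}-v_j(x_t)|\le2\sqrt{\pi_t}$. Hence, with a computable integer $C$,

$$\|x_{t+1}-T(x_t)-s_{t+1}e_1\|\le C\sqrt{\pi_t},\qquad\min(s_{t+1},\|x_t\|)\le\sqrt{\pi_t}.\tag{4.1}$$

Let $\Pi$ be $\sum_t\pi_t$ multiplied by a positive integer that clears all denominators, and let $H=\sum_tx_{t,r}^2$. We put

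$$q^-=4(C+1)^2\,\Pi-H,\qquad q^+=\Pi+H+\sum_ts_t^2 .$$

The *truncated run* $u^l$ is defined by $s_0=1$ and, for $0\le t\le l$, by $x_t=\bar x_t$, $v_t=v(\bar x_t)$, $a_{t,j}=x_{t,j}-v_{t,j}$, and $b_{t,j}=x_{t,i(j)}-v_{t,j}$. All its other entries are zero. Every $\pi_t$ then vanishes, except for $\pi_l=\|\bar x_{l+1}\|^2$. Thus $\Pi(u^l)\to0$, and the sums of the entries of $u^l$ have a computable bound.

If the machine does not halt, then $H(u^l)=0$, which gives (iii). If it halts, then $H(u^l)$ is nondecreasing in $l$ and eventually positive. Hence $q^-(u^l)<0$ for large $l$.

To complete (i), let $\mathscr K=\{c\bar x_t:c\ge0,\ t\ge0\}$, so that $T(\mathscr K)\subset\mathscr K$. For an arbitrary $u$, put $d_t=\operatorname{dist}(x_t,\mathscr K)$. If $s_{t+1}\le\sqrt{\pi_t}$, we compare $x_{t+1}$ with $T(x_t)$. Otherwise $\|x_t\|\le\sqrt{\pi_t}$, and we compare $x_{t+1}$ with $s_{t+1}e_1\in\mathscr K$. In both cases (4.1) yields

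$$d_{t+1}\le\tfrac12d_t+(C+1)\sqrt{\pi_t}.$$

The sequence $(d_t)$ is finitely supported, and so the triangle inequality in $\ell^2$ gives $\sum_td_t^2\le4(C+1)^2\Pi$. If the machine does not halt, the $r$th coordinate vanishes on $\mathscr K$. Then $x_{t,r}\le d_t$, and $q^-(u)\ge0$.

For (ii), let $\beta=\inf\{q^+(u):s_0=1\}\ge1$. The inequality follows from homogeneity and $q^+\ge0$. Suppose $\beta=1$. Along a minimizing sequence we have $\Pi\to0$, $H\to0$, and $s_t\to0$ for $t\ne0$. By (4.1), $x_{-1}\to0$ and $x_0\to e_1$. By induction, $x_t\to\bar x_t$ for every $t\ge0$. As $H\to0$, the machine does not halt.

It remains to make the coefficients of the squares equal. In either form, let $\alpha_i\in\mathbb Z$ be the coefficient of $u_{t,i}^2$, and choose a positive integer $E$ with $E^2\ge\max_i\alpha_i$. For every $i$, append $E^2-\alpha_i$ new coordinates $w_t$ to each block, and for each of them add the terms $(u_{t,i}-Ew_t)^2$. All squares now have the coefficient $\Delta=E^2$. The new terms are nonnegative and vanish at $w_t=u_{t,i}/E$. Properties (i)–(iii) are therefore preserved, with a larger computable $K$. □

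### 4.2. Encoding by distances.

For a symmetric function $G$, an even function $g$, and finitely supported nonnegative measures $\mu$ and $\nu$, we write

$$I_G(\mu)=\iint G(y,y')\,\mu(\mathrm dy)\,\mu(\mathrm dy'),\qquad I_g(\nu)=\iint g(x-y)\,\nu(\mathrm dx)\,\nu(\mathrm dy).$$

The next lemma is the argument of [18].

**Lemma 4.3.** *For every $\mu$ there is a nonnegative measure $\mu'$ of the same total mass, supported in $\operatorname{supp}\mu$, such that $I_G(\mu')\le I_G(\mu)$ and $2G(y,y')<G(y,y)+G(y',y')$ for all distinct $y,y'\in\operatorname{supp}\mu'$.*

*Proof.* If a pair violates this condition, then $I_G(\mu+c(\delta_y-\delta_{y'}))$ is concave in $c$. We can thus move all the mass of one of the two points to the other without increasing $I_G$. We repeat this until no such pair remains. □

Now let $q$ be a chain form. Put $M=4^{3k+1}$ and $L=3M$, and assign to the entry $u_{t,i}$ the position

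$$p(t,i)=tM+4^{\,i+k(t\bmod3)}-4 .$$

These positions are distinct, and $p(0,1)=0$. Let $\Lambda\subset\mathbb Z$ be the set of all of them. We call the exponent $i+k(t\bmod3)$ the *color* of $p(t,i)$. The points of color $a$ form a residue class $c_a$ modulo $L$. Reducing modulo $M$ and using the uniqueness of expansions in base four, we see that

$$c_a+c_b+c_d\equiv c_{a'}+c_{b'}+c_{d'}\pmod L\quad\Longrightarrow\quad\{a,b,d\}=\{a',b',d'\}\text{ as multisets}.\tag{4.2}$$

The same then holds for sums of one or two terms.

With $\nu_u=\sum_{t,i}u_{t,i}\delta_{p(t,i)}$ we can write

$$q(u)=\sum_{x,y\in\Lambda}J(x,y)\,\nu_u\{x\}\,\nu_u\{y\}.$$

The function $J$ is symmetric and rational, and it is invariant under a simultaneous shift of its arguments by $L$. Moreover, $J(x,x)=\Delta$, and $J(x,y)=0$ when $|x-y|\ge5M/4$.

The value $J(x,y)$ depends only on $y-x$. Indeed, suppose $y-x=y'-x'$. By (4.2), either $(x',y')$ is a shift of $(x,y)$ by a multiple of $L$, or $y-x$ is a multiple of $L$. In the second case both values equal $\Delta$ if $y=x$, and both equal zero otherwise.

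We write $J(x,y)=\gamma(y-x)$ and define an even function $g$ by setting, for $s\ge0$,

$$g(s)=\begin{cases}\gamma(d)&\text{if }d-\frac14<s\le d+\frac14\text{ for some }d\in\Lambda-\Lambda,\\ \Delta&\text{for all other }s\le2L,\\ 0&\text{for all other }s>2L.\end{cases}\tag{4.3}$$

This is a step function with jumps only at odd multiples of $1/4$. It vanishes for $|s|\ge2L$, and it satisfies $g(0)=\Delta$ and $I_g(\nu_u)=q(u)$.

We call a finite set $X\subset\mathbb R$ *admissible* if $g(x-y)<\Delta$ for all distinct $x,y\in X$. The next lemma shows that the distances in an admissible set suffice to recover the variables of the chain form.

**Lemma 4.4.** *Let $\nu$ have an admissible support $X$.*

(i) *There are finitely supported nonnegative sequences $u^{(1)},\dots,u^{(m)}$ such that $I_g(\nu)=\sum_jq(u^{(j)})$.*

(ii) *If every point of $X\cap[-2L,2L]$ lies within $1/4$ of $\Lambda$, they can be chosen so that $u^{(1)}_{0,1}=\nu([-\frac14,\frac14])$.*

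*Proof.* Let $[s]$ denote the integer nearest to $s$. Every distance $s\le2L$ between distinct points of $X$ satisfies

$$|s-[s]|\le\tfrac14,\qquad 1\le[s]\in\Lambda-\Lambda,\qquad g(s)=\gamma([s]).$$

Cut $X$ into *groups* at all gaps longer than $4M/3$. Then $g(x-y)=0$ for points in different groups, because $4M/3-1/4>5M/4$. It is therefore enough to consider a single group $x_1<\dots<x_l$.

We assign integer labels to its points by $\hat x_{j+1}=\hat x_j+[x_{j+1}-x_j]$, with $\hat x_1$ still to be chosen. If $s$, $s'$, and $s+s'$ all lie within $1/4$ of integers, then $[s+s']=[s]+[s']$. By induction, $\hat x_j-\hat x_i=[x_j-x_i]$ whenever $0<x_j-x_i\le2L$. If $x_j-x_i>2L$, then $\hat x_j-\hat x_i\ge\frac45(x_j-x_i)>L$.

Consequently, if a translation or a reflection moves all labels into $\Lambda$, then $g(x_j-x_i)$ equals the value of $J$ at the moved labels, for all $i$ and $j$. Placing the masses $\nu\{x_j\}$ at these labels gives the required sequence.

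To find such a motion, suppose $x,x'\in\Lambda$ have distinct colors $i,j$. Suppose also that an integer $y\notin\Lambda$ satisfies $y-x,\ y-x'\in\Lambda-\Lambda$. Then

$$y\equiv c_i+c_a-c_b\equiv c_j+c_{a'}-c_{b'}\pmod L$$

for some colors $a,b,a',b'$. Here $b\notin\{i,a\}$, since $y\notin\Lambda$. By (4.2), $\{i,a,b'\}=\{j,a',b\}$. Hence $b=b'$ and $a=j$. This has two consequences:

- The reflected point $x+x'-y$ lies in $\Lambda$.
- No point $x''\in\Lambda$ of a third color satisfies $y-x''\in\Lambda-\Lambda$, because $a$ would have to equal that color as well.

Any three consecutive labels span less than $L$, and so they are distinct modulo $L$. Any four consecutive points span at most $4M\le2L$, and so the differences of their labels lie in $\Lambda-\Lambda$. By the second consequence, if three consecutive labels lie in $\Lambda$, then all labels do.

Choose $\hat x_1\in\Lambda$ so that also $\hat x_2\in\Lambda$ when $l\ge2$. If $l\ge3$ and $\hat x_3\notin\Lambda$, apply the reflection $y\mapsto\hat x_1+\hat x_2-y$. It exchanges the first two labels and, by the first consequence, moves the third into $\Lambda$. This proves (i).

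In (ii), the interval $[-\frac14,\frac14]$ contains at most one point of $X$. If it contains none, we take $u^{(1)}=0$. Otherwise we give that point the label $0$. Every point $x$ of its group that is at most two steps away lies in $[-2L,2L]$ and, by the additivity of rounding, receives the label $[x]\in\Lambda$. These points either exhaust the group or include three consecutive points. Hence all labels of the group lie in $\Lambda$, and no motion is needed. □

**Theorem 4.5.** *No algorithm decides, for given rational numbers $c_1,\dots,c_m$ and positive integers $r_1,\dots,r_m$, whether*

$$\sum_{j=1}^mc_j\,\mathbb P\{|X-Y|\le r_j\}\ge0$$

*holds for all independent, identically distributed real random variables $X$ and $Y$.*

*Proof.* Let $g^-$ be the function (4.3) for the form $q^-$. Lemmas 4.2(i), 4.3, and 4.4(i), together with the identity $I_{g^-}(\nu_u)=q^-(u)$, give the alternative

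$$\begin{aligned}&\text{the machine does not halt}&&\Longrightarrow\quad I_{g^-}(\nu)\ge0\text{ for all }\nu,\\&\text{the machine halts}&&\Longrightarrow\quad I_{g^-}(\nu)<0\text{ for some }\nu\text{ supported in }\mathbb Z.\end{aligned}\tag{4.4}$$

In the first case, apply the inequality to the empirical measure of $n$ independent copies of $X$ and take the expected value. This gives $(1-1/n)\,\mathbb Eg^-(X-Y)+\Delta/n\ge0$ for every $n$, and hence $\mathbb Eg^-(X-Y)\ge0$ for all distributions. Finally, $g^-(s/4)$ is a rational linear combination of indicators of sets $\{|s|\le r_j\}$ with positive integers $r_j$. □

## 5. Comparison of mini-batch forms.

The mini-batch forms of order two are the mean-Gini models $\mathbb EZ+c\,\mathbb E|Z_1-Z_2|$ with $c\in[0,\frac12]$, and they are ordered by $c$. A mini-batch form of order three is determined by a permutation invariant, closed convex subset $\mathscr A$ of the probability simplex in $\mathbb R^3$:

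$$\varrho_{\mathscr A}[Z,P]=\mathbb E\max_{\xi\in\mathscr A}\,(\xi_1Z_1+\xi_2Z_2+\xi_3Z_3).$$

**Theorem 5.1.** *No algorithm decides, for two such sets $\mathscr A_1,\mathscr A_2$ given as polygons with rational vertices, whether $\varrho_{\mathscr A_1}[Z,P]\ge\varrho_{\mathscr A_2}[Z,P]$ for all $Z$ and $P$.*

*Proof.* Given a machine, let $g=g^-$, and put $\psi(r)=\sqrt r\,g(\log_{16}r)$ for $r>0$. We first construct a continuous piecewise linear majorant of $\psi$ that touches it at the powers of $16$.

Let $h$ vanish outside $[16^{-2L},16^{2L}]$, and let it be linear between consecutive powers of $4$ in this interval. At the powers of $16$ we put $h(16^d)=\psi(16^d)=4^dg(d)$. At the odd powers of $4$ we give $h$ the value $19\cdot4^{2L}\|g\|_\infty$. The function $h$ is continuous, because $g(\pm2L)=0$.

Let $r=16^dt$ lie in the interval, with $t\in[\frac14,4]$. Since $g(\log_{16}r)=g(d)$ for $t\in(\frac12,2)$, we have

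$$|\psi(r)-\psi(16^d)|\le6\cdot4^d\|g\|_\infty|t-1|\le h(r)-h(16^d).$$

Thus $h\ge\psi$, with equality at all powers of $16$.

Write $h(r)=\sum_ic_i(r-r_i)_+$, where $\sum_ic_i=0$, and define

$$\Phi(y,y')=\sum_ic_i\,(y_+-r_iy'_+)_+,\qquad\Theta(z)=\Phi(z_2-z_1,z_3-z_1).$$

Then $\Phi(y,y')=y'h(y/y')$ for $y,y'>0$, and $\Phi=0$ elsewhere. For a finitely supported measure $\mu$ on $\mathbb R$, let $\nu=\sum_{y>0}\sqrt y\,\mu\{y\}\,\delta_{\log_{16}y}$. We obtain

$$\iint\Phi\,\mathrm d\mu\,\mathrm d\mu\ge I_g(\nu),$$

with equality if $\nu$ is supported in $\mathbb Z$.

If the machine does not halt, we condition on $Z_1$ and use (4.4). This shows that $\varrho_\Theta[Z,P]\ge0$ for finitely valued $Z$, and for all $Z$ by uniform approximation.

If the machine halts, (4.4) provides a probability measure $\mu$ on finitely many powers of $16$ with $\iint\Phi\,\mathrm d\mu\,\mathrm d\mu<0$. Let $Z$ have the distribution $(1-\eta)\delta_0+\eta\mu$. As $\Theta(z)=0$ unless $z_2,z_3>z_1$, we have

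$$\varrho_\Theta[Z,P]=(1-\eta)\eta^2\iint\Phi\,\mathrm d\mu\,\mathrm d\mu+O(\eta^3),$$

which is negative for small $\eta>0$.

The kernel $\Theta$ is polyhedral, and its kinks lie on hyperplanes $\{\ell=0\}$ with $\ell(1,1,1)=0$. Let $\Theta_2=C\sum_\ell|\ell|$, with $C$ so large that $\Theta_1=\Theta+\Theta_2$ is convex. For a small computable rational $\kappa>0$, both kernels $\frac13(z_1+z_2+z_3)+\kappa\,U_3\Theta_i(z)$ are symmetric and coherent. They are the support functions of rational polygons $\mathscr A_1,\mathscr A_2$, which can be computed. The difference $\varrho_{\mathscr A_1}-\varrho_{\mathscr A_2}=\kappa\varrho_\Theta$ is nonnegative if and only if the machine does not halt. □

For a fixed nonatomic $P$, the inequality in Theorem 5.1 expresses an inclusion between the dual sets derived in [10, Theorem 3.1]. When $\mathscr A$ is the whole simplex, the dual set corresponds to the reduced forms of symmetric auctions, which Border [7] described by explicit inequalities. For general polygons, no computable description of the dual sets can make inclusion decidable.

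## 6. Coherence and representability with four observations.

The kink of a kernel on the hyperplane $\{z_1=z_2\}$ depends on the positions of the remaining observations. With four observations it is a function of two variables. We show that this function can be prescribed almost arbitrarily, while all other kinks are made harmless.

A *sector function* is a bounded symmetric function $G$ on $(\mathbb R\setminus\{0\})^2$ that has a constant rational value $G_V$ on each open sector $V$ cut out by a finite family of rational lines through the origin. The family must contain both axes and must not contain the diagonal. A finite set or tuple of real numbers is *regular* if every pair of its elements, equal or not, lies in an open sector.

**Lemma 6.1.** *From a sector function $G$ one can compute a nondecreasing, translation equivariant polyhedral kernel $\Psi$ on $\mathbb R^4$ with the following properties.*

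(i) *For $n\ge4$, the kernel $U_n\Psi$ is convex if and only if $\sum_{i\ne j}G(y_i,y_j)\ge0$ for all regular tuples $(y_1,\dots,y_{n-2})$.*

(ii) *The form $\varrho_\Psi$ is coherent if and only if $I_G(\mu)\ge0$ for all probability measures $\mu$ with finite regular support.*

*Proof.* Write each sector as $V=\{\ell_V>0,\ \ell'_V>0\}$ with rational linear forms of $(y,y')$. Neither form vanishes at $(1,1)$, and so we may scale them to have $|\ell_V(1,1)|=1$ and $|\ell'_V(1,1)|=3$. We regard them as forms of $z\in\mathbb R^4$ by substituting

$$y=z_3-\tfrac12(z_1+z_2),\qquad y'=z_4-\tfrac12(z_1+z_2),$$

and we define

$$\Theta_0(z)=\sum_VG_V\min\big\{|z_1-z_2|,\ (\ell_V)_+,\ (\ell'_V)_+\big\}.$$

The kinks of $\Theta_0$ lie on $\{z_1=z_2\}$ and on the hyperplanes $\{\ell=0\}$, $\ell\in\mathscr L$, where $\mathscr L$ consists of the forms

$$\ell_V,\qquad\ell'_V,\qquad\ell_V-\ell'_V,\qquad\ell_V\pm(z_1-z_2),\qquad\ell'_V\pm(z_1-z_2).$$

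Owing to the scaling, each form in $\mathscr L$ involves $z_1$, $z_2$, and at least one of $z_3,z_4$. In particular, none of them is a multiple of a difference $z_i-z_j$.

Let $\Theta=\Theta_0+C\sum_{\ell\in\mathscr L}|\ell|$, with $C$ so large that all kinks on the hyperplanes of $\mathscr L$ are nonnegative. Near a point of $\{z_1=z_2\}$ that lies on no other hyperplane, we have

$$\Theta(z)=G(y,y')\,|z_1-z_2|+\text{a linear function},\tag{6.1}$$

where the factor $G(y,y')$ is locally constant. We put $\Psi(z)=\frac14\sum_jz_j+\kappa\Theta(z)$, with a rational $\kappa>0$ so small that $\Psi$ is nondecreasing. Both $\Psi$ and $\varrho_\Psi$ then satisfy all axioms of coherence, with the possible exception of convexity.

(i) The hyperplanes of $U_n\Theta$ are of two distinct kinds: the ties $\{z_i=z_j\}$, and those obtained from $\mathscr L$, which involve at least three variables. On the second kind, every summand of $U_n\Theta$ has a nonnegative kink.

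At a generic point of the tie $\{z_1=z_2\}$, only the summands whose first two indices are $1$ and $2$, in either order, have a kink. By (6.1), the total kink is a positive multiple of $\sum_{i\ne j}G(y_i,y_j)$, where $y_i=z_{i+2}-z_1$. The tuples that arise in this way are dense among the regular tuples, on which the sum is locally constant. This proves (i).

(ii) Suppose the condition holds. Applying it to the empirical measure of a regular tuple $(y_1,\dots,y_{n-2})$, we get

$$\sum_{i\ne j}\big(G(y_i,y_j)+\varepsilon_n\big)\ge0,\qquad\varepsilon_n=\frac{\|G\|_\infty}{n-3}.$$

The argument for (i) now shows that $U_n(\Theta+\varepsilon_n|z_1-z_2|)$ is convex. Hence $\varrho_\Theta[Z,P]+\varepsilon_n\mathbb E|Z_1-Z_2|$ is convex in $Z$. Letting $n\to\infty$, we see that $\varrho_\Theta$ is convex.

Conversely, suppose $I_G(\mu)<0$ for some $\mu$ with regular support. Spread each atom of $\mu$ uniformly over a short interval. This gives an absolutely continuous measure $\tilde\mu$ with $\iint G\,\mathrm d\tilde\mu\,\mathrm d\tilde\mu=I_G(\mu)$.

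Define a random pair $(Z,W)$ as follows. With probability $1-\eta$, the variable $Z$ is drawn from $\tilde\mu$ and $W=0$. With probability $\eta$, we have $Z=0$ and $W$ is a symmetric random sign. The function $\varphi(t)=\varrho_\Theta[Z+tW,P]$ is even. By dominated convergence, $\varphi'(0+)$ is the expected directional derivative of $\Theta$ at $(Z_1,\dots,Z_4)$ in the direction $(W_1,\dots,W_4)$.

Three or more of the $Z_j$ vanish with probability $O(\eta^3)$. Outside this event, almost surely no form in $\mathscr L$ vanishes at $(Z_1,\dots,Z_4)$, because each involves at least three variables. The directional derivative is then linear in the direction, apart from the term $G(Z_3,Z_4)|W_1-W_2|$ that (6.1) contributes when $Z_1=Z_2=0$. The linear terms have mean zero, and $|W_1-W_2|$ has conditional mean one on that event. Therefore

$$\varphi'(0+)=\eta^2(1-\eta)^2I_G(\mu)+O(\eta^3),$$

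which is negative for small $\eta$. An even convex function cannot have this property, and so $\varrho_\Psi$ is not convex. □

**Theorem 6.2.** *For polyhedral kernels $\Psi$ with at most three arguments, it is decidable whether $\varrho_\Psi$ is coherent. For polyhedral kernels with four arguments this is undecidable, even if they are nondecreasing and translation equivariant.*

*Proof.* In the first case, Theorem 3.1 and Lemma 2.2 show that $\varrho_\Psi$ is coherent if and only if $U_3\Psi$ is coherent. This can be checked on the finitely many linear pieces of $U_3\Psi$.

For the second statement, let $G(y,y')=g^-(\log_{16}(y/y'))$ for $y,y'>0$, and let $G=0$ otherwise. Its discontinuities lie on the axes and on finitely many lines $y=2^jy'$ with odd $j$. Hence $G$ is a sector function, and every finite set of powers of $16$ is regular. By (4.4) and Lemma 6.1(ii), the resulting form is coherent if and only if the machine does not halt. □

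For the question of representability we need a quadratic form that is always nonnegative, and that is bounded away from zero on probability measures exactly when the machine halts. We use a negative observation to mark the place where a computation has to start.

**Theorem 6.3.** *From a two-counter machine one can compute a polyhedral kernel $\Psi$ on $\mathbb R^4$ such that $\varrho_\Psi$ is coherent, and $\varrho_\Psi$ is a mini-batch form of some order if and only if the machine halts. Hence representability as a mini-batch form is undecidable among the coherent forms generated by polyhedral kernels with four arguments.*

*Proof.* Let $g$, $\Lambda$, $L$, and $\Delta$ be associated with the chain form $q^+$, and let $K$ and $\beta$ be as in Lemma 4.2. Define

$$f(s)=\begin{cases}-1&\text{if }|s|\le\frac14,\\ \Delta+(K+1)^2&\text{if }|s|\le2L\text{ and }\operatorname{dist}(s,\Lambda)>\frac14,\\ 0&\text{otherwise},\end{cases}$$

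and define a symmetric function by

$$G(y,y')=\begin{cases}g(\log_{16}(y/y'))+1&\text{if }y,y'>0,\\ f(\log_{16}(y/|y'|))-K&\text{if }y>0>y',\\ K^2+1&\text{if }y,y'<0.\end{cases}$$

Since $\pm2L\in\Lambda$, the function $f$ jumps only at odd multiples of $1/4$. Thus $G$ is a sector function, and every finite set of numbers $\pm16^d$, $d\in\mathbb Z$, is regular. Let $\Psi$ be given by Lemma 6.1.

Suppose a measure $\mu$ consists of an atom of mass $m$ at $-1$ and a part on $(0,\infty)$. Let $\nu$ be the image of that part under $\log_{16}$, and let $|\nu|$ be its mass. Then

$$I_G(\mu)=I_g(\nu)+m^2+2m\int f\,\mathrm d\nu+\big(|\nu|-Km\big)^2.\tag{6.2}$$

We bound $I_G(\mu)$ from below for finitely supported probability measures $\mu$ on $\mathbb R\setminus\{0\}$. By Lemma 4.3, we may assume that $2G(y,y')<G(y,y)+G(y',y')$ for distinct points of the support. This has three consequences:

- There is at most one negative atom. By scaling, we may place it at $-1$.
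- The support of $\nu$ is admissible.
- If $m>0$, then $f$ does not take the value $\Delta+(K+1)^2$ on the support of $\nu$.

Let $w=\nu([-\frac14,\frac14])$. If $m>0$, then $\int f\,\mathrm d\nu=-w$, and Lemmas 4.4(ii) and 4.2(ii) give $I_g(\nu)\ge\beta w^2$. Hence

$$\begin{aligned}I_G(\mu)&\ge\beta w^2-2mw+m^2+\big(1-(K+1)m\big)^2\\&\ge\Big(1-\frac1\beta\Big)m^2+\big(1-(K+1)m\big)^2.\end{aligned}\tag{6.3}$$

The last bound holds for $m=0$ as well, because $I_g(\nu)\ge0$. Thus $I_G\ge0$, and $\varrho_\Psi$ is coherent by Lemma 6.1(ii).

Suppose the machine halts, so that $\beta>1$. The right-hand side of (6.3) is then at least some $c>0$ for all $m\in[0,1]$. For every regular tuple of length $l\ge\max(2,\|G\|_\infty/c)$, we get

$$\sum_{i\ne j}G(y_i,y_j)\ge cl^2-l\|G\|_\infty\ge0 .$$

By Lemmas 6.1(i) and 2.2, $\varrho_\Psi$ is a mini-batch form of order $l+2$.

Suppose now that the machine does not halt, and take $u^l$ from Lemma 4.2(iii). Add to $\nu_{u^l}$ another $l$ atoms of equal mass, so that the total mass becomes $K$. Place them at integers that are farther than $2L$ from each other and from the support of $\nu_{u^l}$. Transfer this measure to $(0,\infty)$ by $s\mapsto16^s$, add $\delta_{-1}$, and divide by $K+1$. We obtain a probability measure $\mu_l$ with regular support, and (6.2) gives

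$$(K+1)^2I_G(\mu_l)\le q^+(u^l)-1+\Delta K^2/l\longrightarrow0 .$$

If $\varrho_\Psi$ were a mini-batch form, it would have some order $n\ge4$. By Lemmas 2.2 and 6.1(i), the average of $G(Y_i,Y_j)$ over $i\ne j$ would be nonnegative for every sample $Y_1,\dots,Y_{n-2}$ from $\mu_l$. The expected value of this average is $I_G(\mu_l)$. With probability $(K+1)^{-(n-2)}$, all $Y_i$ equal $-1$ and the average equals $K^2+1$. Thus

$$I_G(\mu_l)\ge(K^2+1)(K+1)^{-(n-2)}\quad\text{for all }l,$$

which is a contradiction. □

The undecidability statements of Theorems 5.1, 6.2, and 6.3 extend to every larger fixed number $N$ of observations, by an application of $U_N$.

**Corollary 6.4.** *The following statements hold for polyhedral kernels $\Psi$ on $\mathbb R^4$.*

(i) *The kernels for which $\varrho_\Psi$ is coherent cannot be enumerated by an algorithm. Hence no sound system of finite, mechanically checkable certificates of coherence is complete.*

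(ii) *When $\varrho_\Psi$ is a mini-batch form, its least order is not bounded by any computable function of the length of the description of $\Psi$.*

(iii) *When $\varrho_\Psi$ is not coherent, the least number of scenarios on which an axiom fails has no such bound either.*

*Proof.* By the proof of Theorem 6.2, an enumeration in (i) would yield an enumeration of the machines that do not halt, which is impossible.

For each $n$ we can check whether $U_n\Psi$ is coherent. A bound in (ii) would therefore contradict Theorem 6.3.

For (iii), uniform approximation shows that a failure of an axiom already occurs on finitely many scenarios. For a fixed number of scenarios, the existence of a failure is a sentence in the theory of the real field, which is decidable [22]. A bound would thus contradict Theorem 6.2. □

## 7. Conclusions.

The mini-batch construction produces every coherent, law invariant risk form that can be estimated without bias from three observations. For any fixed number of observations, it produces every such form up to an arbitrarily small correction. From four observations on, averaging can create convexity that no kernel of the form possesses, whatever the batch size. Both coherence and mini-batch representability then become undecidable for polyhedral kernels, and the comparison of polyhedral mini-batch forms is undecidable already at order three.

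These negative results concern exact statements about all distributions, and our kernels have many linear pieces. They do not exclude approximate tests or criteria for structured families, of which Proposition 3.3 is an example. They do show that any effective exact description of the coherent forms with unbiased subgradients must restrict the class of kernels.

## REFERENCES

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis, *NP-hardness of deciding convexity of quartic polynomials and related problems*, Math. Program., 137 (2013), pp. 453–476.

[2] M. Aichele, I. Cialenco, D. Jelito, and M. Pitera, *Coherent estimation of risk measures*, preprint, arXiv:2510.05809, 2025.

[3] N. Alon and R. Yuster, *The 123 theorem and its extensions*, J. Combin. Theory Ser. A, 72 (1995), pp. 322–331.

[4] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath, *Coherent measures of risk*, Math. Finance, 9 (1999), pp. 203–228.

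[5] P. C. Bellec and T. Fritz, *Optimizing over iid distributions and the Beat the Average game*, preprint, 2024.

[6] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, *Deciding stability and mortality of piecewise affine dynamical systems*, Theoret. Comput. Sci., 255 (2001), pp. 687–696.

[7] K. C. Border, *Implementation of reduced form auctions: A geometric approach*, Econometrica, 59 (1991), pp. 1175–1187.

[8] S. Debus and R. Schabert, *Hilbert's 17th problem for symmetric functions: Undecidability and a counterexample*, preprint, arXiv:2611.16690, 2026.

[9] D. Dentcheva and A. Ruszczyński, *Risk forms: Representation, disintegration, and application to partially observable two-stage systems*, Math. Program., 181 (2020), pp. 297–317.

[10] D. Dentcheva and A. Ruszczyński, *Mini-batch risk forms*, SIAM J. Optim., 33 (2023), pp. 615–637.

[11] P. Diaconis and D. Freedman, *Finite exchangeable sequences*, Ann. Probab., 8 (1980), pp. 745–764.

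[12] P. R. Halmos, *The theory of unbiased estimation*, Ann. Math. Statist., 17 (1946), pp. 34–43.

[13] H. Hatami and S. Norine, *Undecidability of linear inequalities in graph homomorphism densities*, J. Amer. Math. Soc., 24 (2011), pp. 547–565.

[14] S. Kusuoka, *On law invariant coherent risk measures*, in Advances in Mathematical Economics, Vol. 3, Springer, Tokyo, 2001, pp. 83–95.

[15] D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford, *Large-scale methods for distributionally robust optimization*, in Advances in Neural Information Processing Systems 33, 2020; arXiv:2010.05893.

[16] R. Mehta, V. Roulet, K. Pillutla, L. Liu, and Z. Harchaoui, *Stochastic optimization for spectral risk measures*, in Proceedings of AISTATS, 2023; arXiv:2212.05149.

[17] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[18] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

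[19] A. Patel and A. Ruszczyński, *Mini-batch risk-averse deep Q-learning: A robot navigation case study*, preprint, arXiv:2609.07998, 2026.

[20] G. Pólya, *Über positive Darstellung von Polynomen*, Vierteljschr. Naturforsch. Ges. Zürich, 73 (1928), pp. 141–145.

[21] A. Ruszczyński and T. Zhang, *Reinforcement learning with Markov risk measures and multipattern risk approximation*, preprint, arXiv:2605.00654, 2026.

[22] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, Berkeley, 1951.
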